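\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newcommand{\var}{\mathit{var}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\CL}{\mathit{CL}}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\C}{\mathcal C}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Subgame-Perfect Nash Equilibria of Plurality Voting with Prefix Ballots:\\
One Swing Voter Suffices for PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential Plurality voting with prefix ballots, each voter $v$ either abstains or votes, at a small cost, for one of her top $k_v$ candidates. \citet{E26} showed that determining the equilibrium winners is $\PSPACE$-complete, using an unbounded number of voters with $k_v\ge2$. We ask how many of these \emph{swing voters} are needed. Under both uniformly random and lexicographic tie-breaking, the answer is one: without swing voters the equilibrium outcome is the sincere one, while a single swing voter with $k_v=2$ makes the problem $\PSPACE$-complete. Four such voters give $\PSPACE$-hardness under every deterministic tie-breaking rule, and under every randomized rule whose non-zero probabilities are at least inverse-exponential. We also show how far a single swing voter with $k_v=2$ can move the outcome. Under lexicographic tie-breaking, the winner trails the sincere winner by at most one first place. Under uniform tie-breaking, the unique winner can have two first places while each of its rivals has arbitrarily many.
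\end{abstract}

\section{Background}
We use the model of \citet{DE10} with the ballot restriction of \citet{E26}, and we allow the tie-breaking rule to vary.

\subsection{Basic Setup}
An election has a set $\C$ of $m$ candidates and $n$ voters, who move in a fixed order and see all earlier ballots. Voter $v$ has an injective utility function $U_v:\C\to\mathbb Q$, written in binary, which determines her ranking. Her top candidate is her \emph{favorite}, and the \emph{sincere score} $\pl(c)$ is the number of voters whose favorite is $c$.

Voter $v$ also has a prefix length $k_v\in[m]$. She may abstain for free, or pay $\varepsilon>0$ to vote for one of her top $k_v$ candidates. We call her a \emph{partisan} of her favorite if $k_v=1$, and a \emph{swing voter} otherwise. Partisans are fully strategic, but their only decision is whether to turn out.

The candidates with the most votes form the \emph{winner set} $W$. A \emph{tie-breaking rule} maps each ballot profile to a probability distribution over $W$, called the \emph{outcome}. The \emph{value} $U_v(z)$ of an outcome $z$ to voter $v$ is her expected utility under $z$. Her payoff is this value, less $\varepsilon$ if she voted.

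Two rules are standard. The \emph{uniform rule} draws from $W$ uniformly, so we identify its outcome with $W$. The \emph{lexicographic rule} elects the first member of $W$ in a priority order given with the input. For these two rules we make the usual assumption that
\begin{equation}\label{eq:gap}
|U_v(z)-U_v(z')|>\varepsilon\qquad\text{for every voter $v$ and all distinct outcomes $z,z'$.}
\end{equation}
A general rule is \emph{bounded} if there is a polynomial $P$ such that all its non-zero probabilities are at least $\eta=2^{-P(n+m)}$. The uniform rule is bounded, and so is every deterministic rule (with $\eta=1$).

\subsection{Games and Equilibria}
A \emph{history} is an initial sequence of ballots, and a strategy assigns a permitted ballot to each history at which the voter moves. A strategy profile is a \emph{subgame-perfect Nash equilibrium (SPNE)} if at every history the prescribed ballot maximizes the mover's payoff, given the strategies of the later voters. Backward induction shows that an SPNE exists, and that under~\eqref{eq:gap} all SPNE lead to the same outcome from each history. The problem \textsc{Plurality SPNE Winner with Prefix Ballots} asks whether a designated candidate is elected with positive probability in an SPNE.

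Throughout, we fix an arbitrary SPNE and write $o(h)$ for the outcome that it produces from history $h$. We say that $o(h)$ \emph{lies in} $R\subseteq\C$ if it is supported on $R$, and that $c$ \emph{cannot win} at $h$ if $o(h)$ gives $c$ probability zero. The \emph{potential} $p_h(c)$ is the number of votes for $c$ in $h$ plus the number of remaining voters who are permitted to vote for $c$.

\citet{DE10} analyzed unrestricted ballots under the uniform rule. They solved the two-candidate case, gave polynomial-time algorithms for constant $n$ or $m$, and conjectured that the general problem is $\PSPACE$-complete. \citet{XC10} studied a similar game with deterministic rules and no abstention. $\PSPACE$-completeness is also known for online manipulation \citep{HHR14} and for sequential primaries \citep{CKP26}, which are different games.

The closest work is that of \citet{E26}, who introduced prefix ballots and proved $\PSPACE$-completeness under the uniform rule, by a construction that she credits to Astra. For a formula with $\mu$ clauses, it uses $2\mu+1$ swing voters and prefixes of length up to five. It relies on averaging utilities over large ties, so it does not apply to deterministic rules. Its variable voters, however, are already partisans. This suggests our question: \emph{how many voters must be free to desert their favorite before the game becomes hard?}

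\section{Main Results}

We begin with the case of no swing voters. The observation below is in the spirit of the two-candidate analysis of \citet{DE10}; see \citet{DP12} for a related statement about voters who stay with their favorite.

\begin{proposition}\label{prop:zero}
Under the uniform and the lexicographic rule, if all voters are partisans, then the SPNE outcome is the outcome of sincere voting. In particular, it can be computed in polynomial time.
\end{proposition}
\begin{proof}
We show by backward induction that $o(h)$ is the outcome obtained when all remaining voters vote. Let $c$ be the favorite of the voter moving at $h$. By the inductive hypothesis, abstaining rather than voting has the effect of lowering the final score of $c$ by one. Under the lexicographic rule, this either changes nothing or replaces $c$ by another candidate. Under the uniform rule, it changes nothing, turns $\{c\}$ into a larger tie, or removes $c$ from a tie. Each of these changes costs her more than $\varepsilon$.
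\end{proof}

The smallest possible departure from this case already has the full complexity of the problem.

\begin{theorem}\label{thm:one}
Under both the uniform and the lexicographic rule, \textnormal{\textsc{Plurality SPNE Winner with Prefix Ballots}} is $\PSPACE$-complete even if the last voter has $k_v=2$ and all other voters are partisans. Moreover, one may require that each candidate is the favorite of exactly one voter (uniform rule), or is permitted for exactly two voters (lexicographic rule).
\end{theorem}

With three more swing voters, the choice of a bounded tie-breaking rule becomes irrelevant.

\begin{theorem}\label{thm:four}
Fix any bounded tie-breaking rule, and consider elections in which four voters have $k_v=2$ and all others are partisans. It is $\PSPACE$-hard to distinguish whether a designated candidate is elected with probability $1$ in every SPNE or with probability $0$ in every SPNE. A single reduction works for all deterministic rules.
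\end{theorem}

\begin{corollary}\label{cor:k}
Fix $k\ge1$ and require $k_v=k$ for all voters. Under both the uniform and the lexicographic rule, \textnormal{\textsc{Plurality SPNE Winner with Prefix Ballots}} is solvable in polynomial time if $k=1$ and is $\PSPACE$-complete if $k\ge2$.
\end{corollary}

The two standard rules differ sharply in how much of Proposition~\ref{prop:zero} survives one swing voter.

\begin{theorem}\label{thm:far}
Consider elections in which one voter has $k_v=2$ and all others are partisans.
\begin{itemize}
\item[(1)] Under the lexicographic rule, the SPNE winner $w$ satisfies $\pl(w)\ge\max_c\pl(c)-1$.
\item[(2)] Under the uniform rule, for every $r\ge3$ there is such an election with four candidates in which the unique SPNE winner has sincere score $2$ and every other candidate has sincere score $r$.
\end{itemize}
\end{theorem}

For the two standard rules, membership in $\PSPACE$ follows by evaluating the game tree depth-first, as in \citet[Proposition~1]{E26}. For hardness we reduce from the problem of deciding a quantified Boolean formula
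\[
\Phi=Q_1x_1\cdots Q_\nu x_\nu\ \bigwedge_{j=1}^{\mu}C_j,
\]
where each clause has one to three literals, on distinct variables. This problem is $\PSPACE$-complete \citep{SM73}. We view $\Phi$ as a game in which the sides $\exists$ and $\forall$ choose the bits of an assignment $\sigma$ in order. Side $\exists$ has a strategy that satisfies all clauses if $\Phi$ is true, and side $\forall$ has a strategy that falsifies some clause if $\Phi$ is false.

\subsection{Candidates, Voters, and Utilities}
We build three elections: Election~I for the uniform rule, Election~II for the lexicographic rule, and Election~III for an arbitrary bounded rule. In all three, the swing voters move last and are permitted to vote for their favorite $g$ or their second choice $f$. They support $g$ unless certain other candidates have received votes, in which case they fall back on $f$. This one reaction gives many different partisans a veto: by turning out, a partisan can cause $f$ to be elected.

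\paragraph{Election I.}
We keep the variable voters of \citet{E26} and her method of evaluating a clause by averaging over a tie. What changes is that the clause voters become partisans and the whole block of guard voters is replaced by one swing voter.

The candidates are $a_1,\dots,a_\nu$, $c_1,\dots,c_\mu$, $f$ and $g$. The voters are $\var_1,\dots,\var_\nu$, $\cl_1,\dots,\cl_\mu$, a partisan of $f$, and the swing voter, in this order. Let $\mathrm{neg}_j$ be the number of negative literals in $C_j$. Let $\gamma_{sj}$ be $1$ if $x_s\in C_j$, $-1$ if $\overline x_s\in C_j$, and $0$ otherwise. Table~\ref{tab:one} gives integer \emph{base utilities}. We refine them to strict rankings, with $f$ second for the swing voter, and Lemma~\ref{lem:perturb} below turns them into utilities that satisfy~\eqref{eq:gap}. The designated candidate is $g$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccccc@{}}
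\toprule
Voter & Favorite & $f$ & $g$ & Other $a_s$ & Other $c_s$\\
\midrule
$\var_i$, $Q_i=\exists$ & $a_i$ (utility $2$) & $0$ & $1$ & $1$ & $1$\\
$\var_i$, $Q_i=\forall$ & $a_i$ (utility $1$) & $0$ & $-2$ & $-2$ & $-2$\\
$\cl_j$ & $c_j$ (utility $6$) & $0$ & $2\,\mathrm{neg}_j-1$ & $2\gamma_{sj}$ & $0$\\
partisan of $f$ & $f$ & $1$ & $0$ & $0$ & $0$\\
swing voter & $g$ & $0$ & $1$ & $0$ & $-2$\\
\bottomrule
\end{tabular}
\caption{Base utilities in Election I.}
\label{tab:one}
\end{table}

\paragraph{Elections II and III.}
Under a deterministic rule the outcome is a single candidate, so it cannot carry an assignment, and we need a different way to evaluate clauses. Each test will be a candidate who can win only if nobody vetoes it.

The candidates are $f$, $g$, the \emph{literals} $L=\{x_i,\overline x_i:i\in[\nu]\}$, and the \emph{testers} $T=D\cup\CL$, where $D=\{d_1,\dots,d_\nu\}$ and $\CL=\{c_1,\dots,c_\mu\}$. A literal $\ell$ \emph{opposes} $d_i$ if $\ell\in\{x_i,\overline x_i\}$, and it opposes $c_j$ if $\ell\in C_j$. The designated candidate is $f$. In Election~II the priority order is $f,L,D,\CL,g$, with any order inside each group.

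Voting takes place in six rounds. The first decides which literals are true. The second nominates a tester. In the third, any true literal that opposes the nominee can veto it. The last three rounds elect $f$ if there was a veto and the nominee otherwise. Thus a tester $c_j$ wins by exposing a false clause, and a tester $d_i$ wins by exposing a variable with no true literal.

Table~\ref{tab:two} lists the voters. All but the swing voters are partisans. A set in a ranking stands for its members not yet listed, in any order, and unlisted candidates come last.

\begin{table}[ht]
\centering
\begin{tabular}{@{}cllcc@{}}
\toprule
Round & Voters & Ranking begins with & Copies in II & Copies in III\\
\midrule
1 & setter of $\ell\in L$ & $\ell,\ D,\ f,\ \CL$ \quad (side $\exists$) & $1$ & $3+1$\\
  & & $\ell,\ \CL,\ f,\ D$ \quad (side $\forall$) & &\\
2 & nominator of $t\in D$ & $t,\ D,\ \CL$ & $1$ & $4$\\
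  & nominator of $t\in\CL$ & $t,\ \CL,\ D$ & $1$ & $3$\\
3 & blocker of $\ell\in L$ & $\ell$, testers not opposed by $\ell$, $f$ & $1$ & $3$\\
4 & partisan of $f$ & $f,\ T,\ g$ & $1$ & $4$\\
5 & closer of $t\in T$ & $t,\ T,\ g$ & $1$ & $3$\\
6 & partisan of $g$ & $g,\ f$ & $1$ & $1$\\
  & swing voter & $g,\ f$ & $1$ & $4$\\
\bottomrule
\end{tabular}
\caption{The voters of Elections II and III.}
\label{tab:two}
\end{table}

Round~1 treats the literals in the order $x_1,\overline x_1,\dots,x_\nu,\overline x_\nu$. The \emph{owner} of $x_i$ is the side $Q_i$, and the owner of $\overline x_i$ is always $\forall$. In Election~II the setter of a literal belongs to its owner. In Election~III, three setters who belong to the owner are followed by one who belongs to the other side. The order within each of rounds 2--5 is arbitrary.

In Election~II every candidate is permitted for exactly two voters. In Election~III the initial potentials are $8$ for $f$, $7$ for the members of $L\cup D$, $6$ for the members of $\CL$, and $5$ for $g$.

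Every voter assigns utility $-\Lambda^i$ to her $i$-th candidate, where $\Lambda=2m/\eta$, and we set $\varepsilon=1/(2m^2)$. These numbers have polynomial length. An outcome that lies in a voter's top $i$ candidates has value at least $-\Lambda^i$, and any other outcome has value at most $-\eta\Lambda^{i+1}\le-2\Lambda^i$. Hence
\begin{equation}\label{eq:cautious}
\text{an outcome lying in a prefix beats every outcome not lying in it, by more than $\varepsilon$.}
\end{equation}

\subsection{Key Lemmas}
We start with two general tools. The first is a standard consequence of backward induction. A set $S$ of voters \emph{steers} $h$ to $h'$ if $h'$ extends $h$ and all voters outside $S$ who move in between follow the SPNE. In this case we say that $S$ can \emph{secure} the outcome $o(h')$. The histories from $h$ to $h'$, inclusive, are said to be \emph{on the way}.

\begin{lemma}\label{lem:team}
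Suppose that $S$ steers $h$ to $h'$, and let $Z$ be a set of outcomes containing $o(h')$. Suppose that each voter in $S$ prefers every outcome in $Z$, by more than $\varepsilon$, to every outcome $o(h'')\notin Z$ with $h''$ on the way. Then $o(h)\in Z$.
\end{lemma}
\begin{proof}
We walk backward from $h'$ to $h$. Let $h''$ and $h''b$ be consecutive histories on the way, with $o(h''b)\in Z$. If the voter moving at $h''$ is outside $S$, then $o(h'')=o(h''b)$. If she is in $S$ and $o(h'')\notin Z$, then $b$ is a profitable deviation for her. So $o(h'')\in Z$ in both cases.
\end{proof}

In particular, if voters with a common favorite can secure its election, then it is elected. In Elections II and III, Lemma~\ref{lem:team} and~\eqref{eq:cautious} give the following \emph{prefix principle}:
\begin{quote}
If $S$ can secure an outcome lying in $R$, and $R$ is a prefix of the ranking of every member of $S$, then $o(h)$ lies in $R$. When checking that $R$ is a prefix, we may ignore candidates outside $R$ who cannot win at any history on the way.
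\end{quote}

The second tool is the perturbation used by \citet{E26}. We include a proof for completeness.

\begin{lemma}\label{lem:perturb}
Take integer base utilities and strict rankings that refine them. Let $\delta=1/(4m)$ and $\varepsilon=\delta^m/(2m^2)$, and add $\delta^i$ to each voter's utility for her $i$-th candidate. Then~\eqref{eq:gap} holds for the uniform rule, and every strict comparison between base values of winner sets is preserved.
\end{lemma}
\begin{proof}
For winner sets $W\ne W'$ we have
\[
|W||W'|\,\bigl(U_v(W)-U_v(W')\bigr)=z_0+\sum_{i=1}^m z_i\delta^i
\]
with integers $z_i$. Here $z_0$ has the sign of the difference of base values, and $z_1,\dots,z_m$ are at most $m$ in absolute value and not all zero. If $z_j$ is the first non-zero coefficient, then the later terms add up to at most $\delta^j m\delta/(1-\delta)\le\delta^j/3$ in absolute value. So the sum has the sign of $z_j$ and absolute value at least $2\delta^m/3$.
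\end{proof}

Elections II and III also satisfy~\eqref{eq:gap} under both standard rules. For the lexicographic rule this is immediate. For the uniform rule, the same calculation gives an integer $\sum_i z_i\Lambda^i$, which is non-zero because $\Lambda\ge m+1$. Hence distinct winner sets differ in value by at least $1/m^2$.

We can now analyze Election I after the variable voters have moved. Set $\sigma_i=1$ if $\var_i$ voted and $\sigma_i=0$ otherwise, and let $W_\sigma=\{a_i:\sigma_i=1\}\cup\{f,g\}$.

\begin{lemma}\label{lem:uniform}
In Election I, the outcome after the variable voters have moved is $W_\sigma$ if $\sigma$ satisfies all clauses, and $\{f\}$ otherwise.
\end{lemma}
\begin{proof}
Let $X$ be the set of candidates that receive a vote from a variable or clause voter. If the partisan of $f$ abstains, the swing voter votes for her favorite, and the winner set is $X\cup\{g\}$. If the partisan of $f$ votes, then $f$ is certain to be in the winner set. So she votes.

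The swing voter then chooses among $\{f\}$, $X\cup\{f,g\}$ and $X\cup\{f\}$, and the third option is worse than the second. Her base utility for $f$ is $0$. Her base utilities on $X\cup\{f,g\}$ add up to $1$ minus twice the number of clause voters who voted. Hence the outcome is $W_\sigma$ if all clause voters abstain, and $\{f\}$ otherwise.

The base utilities of $\cl_j$ on $W_\sigma$ add up to
\[
2\Bigl(\mathrm{neg}_j+\sum_{i:\sigma_i=1}\gamma_{ij}\Bigr)-1,
\]
and the expression in parentheses is the number of true literals in $C_j$. So $\cl_j$ prefers $W_\sigma$ to $\{f\}$ if $C_j$ is satisfied, and $\{f\}$ to $W_\sigma$ if it is not. If all clauses are satisfied, the clause voters can secure $W_\sigma$ by abstaining. If $C_j$ is not satisfied, $\cl_j$ can secure $\{f\}$ by voting. In both cases Lemma~\ref{lem:team} applies.
\end{proof}

We treat Elections II and III together, using the vocabulary of Table~\ref{tab:words}. A tester is \emph{blocked} if some live literal opposes it, and \emph{free} otherwise. In both elections, the blockers of a live literal make it strong by all voting and weak by all abstaining, whereas a dead literal is weak whatever its blockers do. In Election~III, a literal with exactly two votes after round~1 is neither live nor dead; we call it \emph{undecided}.

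\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
After round & Term & Election II & Election III\\
\midrule
1 & \emph{live} literal & one vote & at least three votes\\
  & \emph{dead} literal & no votes & at most one vote\\
2 & tester \emph{in front} & the highest-priority & at least three votes, and\\
  & & tester that has a vote & more than any other tester\\
3 & \emph{strong} literal & two votes & at least six votes\\
  & \emph{weak} literal & at most one vote & at most four votes\\
\bottomrule
\end{tabular}
\caption{States of literals and testers.}
\label{tab:words}
\end{table}

The next lemma describes the last three rounds. It is the only lemma whose proof differs between the two elections.

\begin{lemma}\label{lem:end}
In Elections II and III, let $h$ be any history at the end of round 3.
\begin{itemize}
\item[(1)] If some literal is strong, then $o(h)=f$.
\item[(2)] No literal can win at $h$.
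\item[(3)] If a tester $t$ is in front, then $o(h)$ lies in $\{t,f\}$. If, moreover, all literals are weak, then $o(h)=t$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof for Election II]
If the partisan of $f$ votes, then the swing voter is able to elect $f$, which has top priority; so the outcome is $f$ or $g$. If some literal is strong, then $g$ cannot win, since it has the lowest priority. In this case the partisan of $f$ secures her favorite by voting, which proves (1).

Now suppose that all literals are weak. Whenever no tester has two votes after round 5, the voters of round 6 can secure $g$, so $g$ is elected. If no tester has a vote in $h$, this shows that $o(h)=g$.

Otherwise some tester $t$ is in front. If the partisan of $f$ votes, the closers face only the outcomes $f$ and $g$. They all prefer $g$ and can secure it by abstaining, so the outcome is $g$. If she abstains, no candidate with higher priority than $t$ can reach two votes. The closer of $t$ then secures $t$ by voting, so the outcome is $t$. The partisan of $f$ prefers $t$ to $g$, and hence $o(h)=t$. This proves (2) and (3).
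\end{proof}

\begin{proof}[Proof for Election III]
We first record a fact about any history $h'$ at which round 4 is over and no swing voter has moved:
\begin{equation}\label{eq:swing}
\text{if $p_{h'}(f)>p_{h'}(c)$ for all $c\notin\{f,g\}$, then $o(h')$ lies in $\{f,g\}$.}
\end{equation}
Indeed, if all swing voters vote for $f$, then $f$ gets $p_{h'}(f)\ge4$ votes and $g$ gets at most one, so $f$ is the unique winner. The prefix principle for the swing voters gives~\eqref{eq:swing}.

If all partisans of $f$ vote, then $f$ has potential $8$, so by~\eqref{eq:swing} they secure an outcome lying in $\{f,g\}$. Since $T\cup\{f,g\}$ is a prefix for them, (2) follows. If some literal is strong, then $g$, which gets at most five votes, cannot win. The partisans of $f$ then secure their favorite, which proves (1).

For (3), we may assume by (1) that every literal has at most five votes. The potential $p=p_h(t)$ is at least $6$, and it exceeds the potential of every candidate other than $t$ and $f$. Let $h'$ be any extension of $h$ to the end of round 4.
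\begin{itemize}
\item If $p_{h'}(f)<p$, then the closers of $t$ secure $t$ by all voting, so $o(h')=t$.
\item If $p_{h'}(f)\ge p$, then no tester $t'\ne t$ can win at $h'$. For suppose that it can, and follow the SPNE from $h'$ until the first swing voter is about to move. At this point $t'$ must have the highest score outside $\{f,g\}$. This score is less than $p$, so~\eqref{eq:swing} applies, a contradiction.
\end{itemize}
By all abstaining, the partisans of $f$ bring about the first case and secure $t$. As $\{f\}\cup T$ is a prefix for them, $o(h)$ lies in $\{f\}\cup T$. The two cases exclude all testers other than $t$, so $o(h)$ lies in $\{t,f\}$.

Finally, suppose that all literals are weak, and let $h'$ be as above. If all closers abstain, then no candidate has more than four votes after round 5, and the five voters of round 6 secure their favorite $g$. Since $T\cup\{g\}$ is a prefix for all closers, $f$ cannot win at $h'$. This holds for every $h'$, and therefore $o(h)=t$.
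\end{proof}

Next we show that the blockers use their veto exactly as intended.

\begin{lemma}\label{lem:block}
In Elections II and III, let $h$ be a history at the end of round 2 with no undecided literal.
\begin{itemize}
\item[(1)] No blocked tester can win at $h$. If all testers are blocked, then $o(h)=f$.
\item[(2)] If a free tester $t$ is in front, then $o(h)=t$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\ell$ be a live literal. Its blockers can make it strong, which secures $f$ by Lemma~\ref{lem:end}(1). By the prefix principle, neither $g$ nor a tester opposed by $\ell$ can win at $h$. Together with Lemma~\ref{lem:end}(2), this proves (1).

For (2), Lemma~\ref{lem:end}(3) shows that only $t$ and $f$ can win, whatever happens in round 3. Since $t$ is free, all blockers of live literals rank $t$ above $f$. By abstaining they make all literals weak and secure $t$. The prefix principle gives $o(h)=t$.
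\end{proof}

It follows that the nominators find a free tester whenever there is one, with precedence for $D$.

\begin{lemma}\label{lem:nominate}
In Elections II and III, let $h$ be a history at the end of round 1 with no undecided literal. If some member of $D$ is free, then $o(h)$ lies in $D$. If all members of $D$ are blocked and some member of $\CL$ is free, then $o(h)$ lies in $\CL$. If all testers are blocked, then $o(h)=f$.
\end{lemma}
\begin{proof}
Suppose that $t\in D$ is free. Let the nominators of $t$ vote, and let the nominators of the other members of $D$ abstain. Then $t$ is in front whatever the remaining nominators do: by priority in Election~II, and by four votes against at most three in Election~III. By Lemma~\ref{lem:block}(2), the nominators of the members of $D$ can thus secure $t$. As $D$ is a prefix for them, $o(h)$ lies in $D$.

In the second case, let $t\in\CL$ be free. The set of all nominators can secure $t$ by voting for $t$ and for no other tester. As $T$ is a prefix for all of them, $o(h)$ lies in $T$, and by Lemma~\ref{lem:block}(1) it lies in $\CL$. The third case is immediate from Lemma~\ref{lem:block}(1).
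\end{proof}

\section{Putting It All Together}
It remains to show that the voters who choose the assignment play the game defined by $\Phi$.

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:four}]
All three elections can be built in polynomial time and have the required form. For deterministic rules we have $\eta=1$, so Election~III does not depend on the rule.

\emph{Election I.} By Lemma~\ref{lem:uniform}, the outcome is $\{f\}$ or some $W_\sigma$, whatever the variable voters do. Each variable voter has base utility $0$ for $f$. Her base utilities on any $W_\sigma$ add up to at least $1$ if she is existential, and to at most $-1$ if she is universal.

If $\Phi$ is true, the existential voters can secure some $W_\sigma$ by following a winning strategy of $\exists$. If $\Phi$ is false, the universal voters can secure $\{f\}$ by following a winning strategy of $\forall$. By Lemma~\ref{lem:team}, $g$ is in the equilibrium winner set if and only if $\Phi$ is true.

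\emph{Elections II and III.} In round 1, each side can choose whether a literal that it owns is live or dead, by letting all or none of its setters of that literal vote. In Election~III it can also prevent a literal of the other side from being undecided: its setter moves fourth, and votes if and only if at least two of the first three did. In the strategies below the steering side always does this, so Lemma~\ref{lem:nominate} applies. Set $\sigma_i=1$ if $x_i$ is live and $\sigma_i=0$ if $x_i$ is dead.

By Lemma~\ref{lem:end}(2), no literal can win at any history in round 1. So, for the prefix principle, $D\cup\{f\}$ is a prefix for all setters of side $\exists$, while $\CL$ and $\CL\cup\{f\}$ are prefixes for all setters of side $\forall$.

Suppose that $\Phi$ is false. Let side $\forall$ choose the universal bits of $\sigma$ by a winning strategy, and let it make $\overline x_i$ live exactly when $x_i$ is dead. The live literals are then precisely those that are true under $\sigma$. Hence all members of $D$ are blocked and some $c_j$ is free. By Lemma~\ref{lem:nominate} and the prefix principle, the equilibrium outcome lies in $\CL$, so $f$ is elected with probability~$0$.

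Suppose that $\Phi$ is true. Let side $\exists$ choose the existential bits of $\sigma$ by a winning strategy, so that $\sigma$ satisfies all clauses. If $x_i$ and $\overline x_i$ are both dead for some $i$, then $d_i$ is free and the outcome lies in $D$. Otherwise every literal that is true under $\sigma$ is live, so all testers are blocked and the outcome is $f$. By the prefix principle, the equilibrium outcome lies in $D\cup\{f\}$. On the other hand, side $\forall$ can block all members of $D$ by making every $\overline x_i$ live, so the equilibrium outcome also lies in $\CL\cup\{f\}$. Thus $f$ is elected with probability $1$.

Since the SPNE was arbitrary, Elections I and II prove Theorem~\ref{thm:one}, and Election III proves Theorem~\ref{thm:four}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
The case $k=1$ is Proposition~\ref{prop:zero}. For $k\ge2$ we modify Election~III. For each voter $v$, create $k-k_v$ new candidates. Voter $v$ ranks them directly after her top $k_v$, and all other voters rank them below the original candidates. Then set every prefix length to $k$, and define the utilities and $\varepsilon$ as before.

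Each new candidate gets at most one vote. At the start of round 6, either some candidate already has two votes, or the voters of that round can secure $g$. So no new candidate can win at any history up to that point, and the prefix principle allows us to ignore the new candidates in rounds 1--5. In round 6 we used only that $g$ is the common favorite and that $\{g,f\}$ is a prefix for the swing voters, and both facts remain true. Finally, a vote for a new candidate has the same effect on the original scores as an abstention. The analysis of Election III therefore applies unchanged.
\end{proof}

\section{The Distance from Sincere Voting}
We now prove Theorem~\ref{thm:far}. As before, the swing voter ranks $g$ first and $f$ second. In part (1) she may have any position in the voting order.

\begin{proof}[Proof of Theorem~\ref{thm:far}(1)]
Choose distinct numbers $\theta(c)\in(0,1)$ that increase with priority, and let $\pi_h(c)=p_h(c)+\theta(c)$. The \emph{leader} at $h$ is the candidate that maximizes $\pi_h$. Potentials never increase, and the leader at the end of the game is elected. We distinguish three kinds of history.

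(a) \emph{The leader is not $f$, or the swing voter has moved.} Every remaining voter who is permitted to vote for the leader ranks it first, and together they can secure it. So the leader is elected.

(b) \emph{The leader is $f$, the swing voter has not moved, and $\pi_h(f)-1>\pi_h(g)$.} We show by backward induction that $f$ is elected. A partisan of $f$ can preserve (b) by voting, and every move of any other partisan preserves (b). If the swing voter moves next, then none of her ballots makes $g$ the leader, while voting for $f$ keeps $f$ in the lead. By (a), she cannot obtain $g$ and can obtain $f$, so $f$ is elected.

(c) \emph{The leader is $f$, the swing voter has not moved, and $\pi_h(g)>\pi_h(f)-1$.} We show by backward induction that the winner $w$ satisfies $\pi_h(w)\ge\pi_h(g)$. If the swing voter moves next, she can obtain $f$, so $w\in\{f,g\}$. If a partisan of $g$ abstains, we reach case (b) and $w=f$. If a partisan of $f$ abstains, then $f$ falls behind $g$, and by (a) the new leader is elected. Any other move preserves both (c) and $\pi_h(g)$, and the inductive hypothesis applies.

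Now let $h$ be the empty history and $M=\max_cp_h(c)$. We have $\pl(f)=p_h(f)-1$ and $\pl(c)=p_h(c)$ for $c\neq f$, so all sincere scores are at most $M$. In case (a), $\pl(w)=M$. In cases (b) and (c), either $w=f$ and $\pl(w)=M-1$, or $w\neq f$ and $\pi_h(w)>\pi_h(f)-1$, which gives $\pl(w)\ge M-1$.
\end{proof}

The bound is attained in Election II when $\Phi$ is true, as $f$ then wins with sincere score $1$ against a maximum of $2$. Under the uniform rule, by contrast, one swing voter can sustain a truce of any length among three large parties. Each party stays home because another one would retaliate.

\begin{proof}[Proof of Theorem~\ref{thm:far}(2)]
The candidates are $f,g,y,w$. The election opens with $r-1$ blocks, each consisting of a partisan of $f$, a partisan of $g$ and a partisan of $y$, in this order. They are followed by a partisan of $f$, a partisan of $y$, two partisans of $w$, and the swing voter. Thus $\pl(f)=\pl(g)=\pl(y)=r$ and $\pl(w)=2$. We apply Lemma~\ref{lem:perturb} to the following base utilities.
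\[
\begin{array}{lrrrr}
\toprule
 & f & g & y & w\\
\midrule
\text{partisans of }f & 1 & -2 & -3 & 0\\
\text{partisans of }g & -3 & 1 & -2 & 0\\
\text{partisans of }y & -2 & -3 & 1 & 0\\
\text{partisans of }w & -3 & 0 & 0 & 1\\
\text{swing voter} & 0 & 3 & -1 & -1\\
\bottomrule
\end{array}
\]
The swing voter's base value is positive for sets containing $g$, lies in $(-1,0]$ for sets containing $f$ but not $g$, and is $-1$ for all other sets. So she puts $g$ into the winner set if she can. If she cannot, she puts $f$ into it if she can.

Let $h_i$ be the history in which the first $i$ voters abstain. We show that $o(h_i)=\{w\}$ for $i=3r-2,\dots,0$. At $h_{3r-2}$, each of $f,g,y$ has potential $1$, so the two partisans of $w$ can secure $\{w\}$.

For the inductive step, let voter $i\le3r-2$ be a partisan of $c\in\{f,g,y\}$, moving at $h_{i-1}$. By abstaining she obtains $\{w\}$. The only outcomes that she prefers to $\{w\}$ are $\{c\}$ and $\{c,w\}$. It thus suffices to show that voting leads to neither of them.

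Suppose first that $i=3r-2$, so that $c=f$. If she votes, the partisans of $w$ can respond by casting exactly one vote. The swing voter then votes for $g$, and the winner set is $\{f,g,w\}$ or $\{f,g,y,w\}$. Both have base value at least $-2/3$ for the partisans of $w$, whereas $\{f\}$ and $\{f,w\}$ have base value at most $-1$. By Lemma~\ref{lem:team}, the latter two outcomes do not occur.

Otherwise voter $i$ is in some block $b\le r-1$. Put $M=r-b+1\ge2$, and note that $w$ never gets more than $M$ votes. Suppose that voter $i$ votes. Let $q$ list the largest scores that $f$, $g$ and $y$, in this order, can then have when the swing voter's turn comes.
\begin{itemize}
\item If $c=f$, then $q=(M,M-1,M)$. If all remaining partisans of $g$ vote, the swing voter can put $g$ into the winner set, so $g\in W$.
\item If $c=g$, then $q=(M-1,M-1,M)$. If all remaining partisans of $y$ vote, no candidate can overtake $y$, so $y\in W$.
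\item If $c=y$, then $q=(M-1,M-2,M)$. Let all remaining partisans of $f$ vote. If $y$ or $w$ gets $M$ votes, the swing voter can put $f$ but not $g$ into the winner set. Otherwise no candidate can overtake $f$. Either way, $f\in W$.
\end{itemize}
In each case, the party that has base utility $-3$ for $c$ can secure a winner set containing its own favorite. Every such set has base value at least $-4/3$ for that party, whereas $\{c\}$ and $\{c,w\}$ have base values $-3$ and $-3/2$. By Lemma~\ref{lem:team}, neither of these two outcomes occurs. This completes the induction, and $o(h_0)=\{w\}$.
\end{proof}

\begin{remark}
None of the proofs uses that the cost of voting is positive, so all results also hold for $\varepsilon=0$.
\end{remark}

For the two standard rules, Proposition~\ref{prop:zero} and Theorem~\ref{thm:one} locate the threshold exactly: the problem is easy when $\sum_v(k_v-1)=0$ and $\PSPACE$-complete when $\sum_v(k_v-1)=1$. We do not know whether the four swing voters in Theorem~\ref{thm:four} can be reduced to one for every bounded rule. Our results concern the shortest prefixes, and they do not address the conjecture of \citet{DE10} on unrestricted ballots.

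\end{document}
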